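# Buying Back Makes the Horizon Matter: Optimal Two-Way Online Conversion under Horizon Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies two-way online conversion. A player starts with a full store of capacity $k$ and may sell or buy up to $b\le k$ units per step, at adversarial prices with fluctuation ratio $\theta$. We prove that the optimal competitive ratio over $T$ steps grows as $\Gamma\sqrt{\kappa\, bT/k}$, and we determine $\Gamma$ explicitly for known, notified and unknown horizons. The factor $\kappa\in[1/2,2]$ depends only on $b/k$ and equals $1$ without box constraints. One algorithm, whose pseudo-cost comes from the heat equation, approaches all three optima. For large $\theta$, knowing the horizon improves the ratio by a factor of order $\sqrt{\ln\theta}$, whereas last-minute notice gives no first-order improvement. We also characterize, up to a universal constant and for every $\theta\ge2$, all guarantees that can hold simultaneously at different horizons. This determines how gracefully performance can degrade with the error of a horizon prediction.

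## 1 Introduction

In online conversion (OC), a player sells $k$ units of a resource at prices revealed one at a time [EFKT01, LPS09]. Wang, Sigaroudi, Sun, Ardakanian and Tan [WSS+25] asked how much information about the horizon $T$ is worth when at most $b$ units can be traded per step. Their case study is a vehicle battery selling to the grid. A battery can also recharge, and they left the resulting *two-way* problem (TOC) open.

Buying back changes the role of the horizon. In the one-way problem with a long horizon, the optimal ratio is $(1+o(1))\ln\theta$ as $\theta\to\infty$, whether $T$ is known, notified or unknown. In the two-way problem the offline optimum profits from every oscillation, and no finite ratio holds for all $T$. Existing adversarial guarantees for trading with storage therefore handicap the benchmark [ABLV25]. This leads to our question:

> *What is the best guarantee for two-way conversion against the true offline optimum, and how does it depend on what is known about the horizon?*

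Our contributions are as follows.

- We determine the optimal growth rate of the competitive ratio, including its leading constant, for known, notified and unknown horizons and for every box constraint (Theorem 1).
- We give one algorithm for all three models. The box constraint enters each ratio through the effective horizon $bT/k$ and a common constant $\kappa$, which is not always $1$.
- We characterize every achievable sequence of horizon-dependent ratios, non-asymptotically and up to a universal constant (Theorem 2). This gives tight orders for finite horizons, for windows of possible horizons, and for horizon predictions.

| | Known | Notice | Unknown | Prediction |
|---|---|---|---|---|
| One-way (see [WSS+25]) | $\ln\theta$ | $\ln\theta$ | $\ln\theta$ | upper bounds |
| Two-way (this paper) | $\sqrt{\tfrac12\kappa N\ln\theta}$ | $\sqrt{\tfrac{\kappa N}{2\pi}}\ln\theta$ | $\sqrt{\tfrac{\kappa N}{2\pi}}\ln\theta$ | tight up to constants |

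*Table 1: Leading terms of the optimal ratios when first $N=bT/k\to\infty$ and then $\theta\to\infty$. Theorem 1 gives the constants for every fixed $\theta$.*

### 1.1 Related Work

**Online conversion and trading.** The one-way problem is treated in [EFKT01, LPS09, SZL+20, WSS+25]. Classical two-way trading [Fun17] reinvests wealth and has no storage limit. The closest model to ours is that of Azar, Buchbinder, Levin and Vardi [ABLV25], who also start from a full inventory. For a single good they obtain ratio $O(\epsilon^{-1}\log\theta)$ against an optimum that pays $1+\epsilon$ times more for purchases, and they show that no finite ratio is possible at $\epsilon=0$. Our Lemma 5 is in the spirit of their guarantee. Storage trading with stochastic prices is studied in [CCD+23, AKK26], and stochastic allocation with an uncertain horizon in [BKK22].

**Variation of martingales.** Mertens and Zamir [MZ77] found the maximal variation of a bounded martingale, which has order $\sqrt T$. De Meyer [DM96] related such problems to the heat equation through the Legendre transform. Neyman [Ney13] proved an entropy bound and showed its tightness by concatenating martingales. We use both ideas. Unlike in these works, our adversary's prices need not be martingales, its horizon may be random, and the benchmark is rate-limited.

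**Pathwise methods.** Lemma 2 is an instance of the duality between martingale inequalities and pathwise inequalities [BN14]. That a ladder of limit orders profits from oscillations is well known [CK11]. Heat-equation potentials were used for horizon-free regret bounds in [HLPR20].

## 2 Problem Statement

### 2.1 Two-Way Online Conversion

We normalize $k=1$ and $p_{\min}=1$. Thus $p_t\in[1,\theta]$ with $\theta>1$, and $b\in(0,1]$, where $b=1$ means no box constraint. Write
$$\delta=\theta-1,\qquad m=\lceil 1/b\rceil .$$
At step $t$ the player sees $p_t$ and sells $x_t$ units. A negative $x_t$ is a purchase. The offline optimum is
$$\mathsf{OPT}=\max\sum_{t=1}^T p_tx_t\quad\text{s.t.}\quad |x_t|\le b,\quad s_t=s_{t-1}-x_t\in[0,1],\quad s_0=1 .$$
Adding the constraint $x_t\ge0$ gives the problem of [WSS+25].

For an online algorithm $\mathcal A$ with profit $\mathsf{ALG}$, let $\mathsf{CR}_T(\mathcal A)$ be the least $c\ge1$ such that $\mathsf{OPT}\le c\cdot\mathsf{ALG}$ on all instances of length $T$, or $\infty$ if there is none. An average of feasible algorithms is feasible and earns the average profit. In particular, randomization does not help.

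We often use summation by parts. For any numbers $\lambda_t$,
$$\sum_{t=1}^{T}\lambda_tx_t=\lambda_1+\sum_{t=1}^{T-1}s_t(\lambda_{t+1}-\lambda_t)-\lambda_Ts_T .\tag{1}$$

### 2.2 Horizon Uncertainty Models

- **TOC-Known:** $T$ is given in advance.
- **TOC-Notice:** $T$ is announced just before the last $m$ steps, which is enough time to empty a full store. In [WSS+25] the lead time depends on the current inventory. We fix it because inventory is no longer monotone.
- **TOC-Unknown:** trading may end after any step, and unsold inventory is lost.
- **TOC-Prediction:** as in TOC-Unknown, but with an untrusted prediction $T_{\mathsf{pred}}$.

## 3 A Unified Algorithm for TOC-Known, TOC-Notice and TOC-Unknown

### 3.1 Pseudo-Cost Functions

For $\tau>0$ and $s\in[0,1]$, define the theta function and its time integral:
$$\vartheta(\tau,s)=\frac1{\sqrt{\pi\tau}}\sum_{j\in\mathbb Z}e^{-(s+2j)^2/(4\tau)}=1+2\sum_{j\ge1}e^{-j^2\pi^2\tau}\cos(j\pi s),\qquad Q(\tau,s)=\int_0^\tau\vartheta(r,s)\,dr .$$

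**Definition 1 (Known horizon).** The pseudo-cost at inventory $s$ and remaining time $\tau$ is $\phi(\tau,s)=1-\delta Q_s(\tau,s)$. Its potential is
$$u(p,\tau)=\min_{s\in[0,1]}\{\delta Q(\tau,s)+(p-1)s\}.$$
Let $\tau_\theta$ be the unique root of $\delta Q(\tau,1)=1$, that is, of
$$\tau-\frac16-\frac2{\pi^2}\sum_{j\ge1}\frac{(-1)^j}{j^2}e^{-j^2\pi^2\tau}=\frac1{\theta-1}.$$
Set $\Gamma_{\mathsf{known}}=1/\sqrt{8\tau_\theta}$.

Thus $\phi$ solves the heat equation, with value $\theta$ at an empty store and $1$ at a full one. The slope $u_p(p,\tau)$ is the inventory at which the pseudo-cost equals $p$.

Without a known horizon, remaining time is replaced by a clock $q$ that measures how much prices have oscillated. Put
$$g(q)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-\beta^2q/2}\,\frac{\tanh\beta\delta}{\beta}\,d\beta,\qquad \mu(r,p)=\frac1{\sqrt{2\pi r}}\sum_{j\in\mathbb Z}e^{-(p-1+2j\delta)^2/(2r)} .$$

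**Definition 2 (Notified and unknown horizons).** Let
$$\Gamma_{\mathsf{unknown}}=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{d\beta}{\beta(\beta+\coth\beta\delta)},$$
and let $\Gamma_{\mathsf{notice}}$ be the unique positive root of
$$\Gamma=\int_0^\infty(g(r)-\Gamma)^+\mu(r,1)\,dr .\tag{2}$$
With $\iota=0$ for Notice and $\iota=1$ for Unknown, put
$$F(p,q)=\frac1{\sqrt{2\pi}}\int_0^\infty\Big(1-\frac{e^{-\beta^2q/2}\cosh\beta(\theta-p)}{\cosh\beta\delta+\iota\beta\sinh\beta\delta}\Big)\frac{d\beta}{\beta^2}.$$
The potential for Unknown is $U=F/\Gamma_{\mathsf{unknown}}$. For Notice it is $U=(F+B)/\Gamma_{\mathsf{notice}}$, where
$$B(p,q)=\int_q^\infty(g(r)-\Gamma_{\mathsf{notice}})^+\mu(r-q,p)\,dr .$$

### 3.2 How the Algorithm Works

At step $t$ the algorithm has a continuous *target* $f_t:[1,\theta]\to[0,1]$, which maps a price to a desired inventory. If the box constraint puts the target out of reach, the algorithm acts as though it had seen a more moderate *virtual price* $\lambda_t$. Later targets depend only on the virtual prices.

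**Algorithm 1.** At each step $t$ before the liquidation phase:

1. If $|s_{t-1}-f_t(p_t)|\le b$, set $\lambda_t=p_t$.
2. If $s_{t-1}-f_t(p_t)>b$, choose $\lambda_t\in[1,p_t]$ with $f_t(\lambda_t)=s_{t-1}-b$.
3. If $s_{t-1}-f_t(p_t)<-b$, choose $\lambda_t\in[p_t,\theta]$ with $f_t(\lambda_t)=s_{t-1}+b$.
4. Trade to inventory $s_t=f_t(\lambda_t)$.

In TOC-Known and TOC-Notice, a final liquidation phase sells at the maximum rate.

By the intermediate value theorem, $\lambda_t$ exists whenever
$$f_t(1)\ge s_{t-1}-b\quad\text{and}\quad f_t(\theta)\le s_{t-1}+b .\tag{3}$$
The targets are given in (8) and (11). Up to small corrections they equal $u_p(\cdot,\tau)$ or $U_p(\cdot,q)$.

### 3.3 Competitive Ratios for TOC

The effect of the box constraint is captured by a problem that does not involve $\theta$. For $d\in\mathbb R^n$ let
$$J_n(d)=\max\Big\{\sum_{t=1}^n\sigma_td_t:\ |\sigma_t|\le\tfrac12,\ |\sigma_{t+1}-\sigma_t|\le b\Big\}.$$
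This is the best hindsight gain of a centered inventory path on price increments $d$. With $\|\cdot\|$ the Euclidean norm, define
$$G_n=\sup_D\mathbb E\big[J_n(D)-\|D\|^2\big],\qquad \kappa_b=\lim_{n\to\infty}\frac{16G_n}{bn},$$
where $D$ ranges over finitely valued martingale difference sequences of length $n$.

**Proposition 1.** *The limit exists, and $\frac12\le\frac1{bm}\le\kappa_b\le2$. Moreover, $\kappa_1=1$ and $\kappa_{1/2}\ge15/14$.*

**Theorem 1.** *Fix $\theta>1$ and $b\in(0,1]$. For each* $\mathsf{model}\in\{\mathsf{known},\mathsf{notice},\mathsf{unknown}\}$,
$$\inf_{\mathcal A}\ \limsup_{T\to\infty}\frac{\mathsf{CR}_T(\mathcal A)}{\sqrt{bT}}=\sqrt{\kappa_b}\;\Gamma_{\mathsf{model}},$$
*and Algorithm 1 approaches the infimum. In TOC-Known, the optimal ratio at horizon $T$ is $(1+o(1))\,\Gamma_{\mathsf{known}}\sqrt{\kappa_b\,bT}$.*

The proofs are in Appendices A–D.

**Remark 1.** As $\theta\to\infty$,
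$$\Gamma_{\mathsf{known}}\sim\sqrt{\tfrac12\ln\theta},\qquad \Gamma_{\mathsf{notice}}\sim\Gamma_{\mathsf{unknown}}\sim\frac{\ln\theta}{\sqrt{2\pi}} .$$
In the one-way problem, notice is as good as a long known horizon. In the two-way problem it is, to first order, no better than having no information.

## 4 Proof Sketch of Theorem 1

### 4.1 Step 1: Reduction to Virtual Prices

**Lemma 1.** *Let $x_t$ be a trade of Algorithm 1 before liquidation. If $|x_t^*|\le b$ and $a\in[0,1]$, then $p_t(x_t-ax_t^*)\ge\lambda_t(x_t-ax_t^*)$.*

*Proof.* In all three cases, $(p_t-\lambda_t)x_t=b|p_t-\lambda_t|\ge a(p_t-\lambda_t)x_t^*$. ∎

It therefore suffices to be competitive on the virtual prices, where the algorithm always meets its target.

### 4.2 Step 2: Hedging the Benchmark within a Block

**Lemma 2.** *For each $n$ there are continuous functions $\xi_t:\mathbb R^{t-1}\to[-\frac12,\frac12]$, $t=1,\dots,n$, with $\xi_1=0$, such that for all $d\in\mathbb R^n$ and $h>0$,*
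$$hJ_n(d)\le h^2G_n+\|d\|^2+h\,\Xi_h(d),\qquad \Xi_h(d):=\sum_{t=1}^n\xi_t\Big(\frac{d_1}h,\dots,\frac{d_{t-1}}h\Big)d_t .\tag{4}$$

The proof is in Appendix B. For $b=1$ one may take $n=1$. Then the hedge $\Xi_h$ vanishes and (4) reads $h|d|/2\le h^2/16+d^2$.

### 4.3 Overview of the Remaining Proof

- For a known horizon, the algorithm earns each term on the right of (4). Concavity of $u$ pays for $\|d\|^2$, the running clock pays for $h^2G_n$, and a small extra position pays for $\Xi_h$.
- Without a known horizon, the right scale $h$ is unavailable. We estimate it by the running mean of $J_n$ and control the error with Hardy's inequality.
- The lower bounds concatenate scaled copies of a nearly optimal $D$. The price is pushed inward near $1$ and $\theta$, and the three models differ in when the instance ends.

## 5 TOC-Prediction and General Horizon Information

### 5.1 Definitions and Core Ideas

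A *profile* is a sequence $c=(c_T)_{T\ge1}$ in $(0,\infty]$, not identically $\infty$. Let $C^*(c)$ be the infimum of all $C$ for which a single algorithm, not told the horizon, has $\mathsf{CR}_T\le C\,c_T$ for every $T$. Setting $c_T=\infty$ excludes horizon $T$. Known horizons, windows and consistency–robustness requirements are all profiles.

For $j\ge0$ put
$$A_j=\sup_{T\ge2^jm}\frac1{c_T},\qquad \omega_j=2^{j/2}A_j,$$
and define
$$\Lambda(c)=\sup_T\frac1{c_T}+\sup\Big\{\sum_{j\ge0}\omega_j\sqrt{\ell_j}:\ \ell_j\in\{0,1,\dots,2^j\},\ \sum_j\ell_j\le\log_2\theta\Big\}.$$
Informally, the adversary has $\log_2\theta$ price doublings and spends $\ell_j$ of them at time scale $2^jm$.

### 5.2 Robustness–Consistency Analysis

**Theorem 2.** *For all $\theta\ge2$, $b\in(0,1]$ and profiles $c$,*
$$\frac{\Lambda(c)}{388}\le C^*(c)\le18\,\Lambda(c).$$
*The lower bound holds even with notice.*

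**Corollary 1.** *Let $\theta\ge2$ and $N=\max\{1,bT\}$. The constants implied in (a) and (b) are universal.*

*(a) The optimal ratio for a known horizon is $\Theta(\min\{N,\sqrt{N\ln\theta}\})$.*

*(b) Suppose $T\in[T_1,T_2]$, where $m\log_2\theta\le T_1\le T_2\le\infty$. The best $C$ for which $\mathsf{CR}_T\le C\sqrt N$ throughout the window is*
$$\Theta\Big(\sqrt{\ln\theta\cdot\min\{\ln\theta,\ 1+\ln(T_2/T_1)\}}\Big).$$

*(c) Let $e=\lfloor|\log_2(T/T_{\mathsf{pred}})|\rfloor$ be the prediction error, and let $\chi:\mathbb N_0\to[1,\infty)$ be nondecreasing. A guarantee $\mathsf{CR}_T=O(\chi(e)\sqrt{N\ln\theta})$, uniform in $\theta$, $b$, $T$ and $T_{\mathsf{pred}}$, is achievable if and only if $\sum_e\chi(e)^{-2}<\infty$. In that case $\mathsf{CR}_T=O(\sqrt N\ln\theta)$ can be guaranteed at the same time.*

The proofs are in Appendix E. By (c), the loss relative to $\sqrt{N\ln\theta}$ can grow like $(1+e)^{1/2+\epsilon}$, but not like $(1+e)^{1/2}$.

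## 6 Conclusion and Future Work

We found the optimal growth of the competitive ratio of two-way conversion under three horizon models, and we characterized general horizon information up to a constant. Theorem 1 is asymptotic in $T$ for fixed $\theta$ and $b$, and we have no closed form for $\kappa_b$ when $b<1$. Finding one, obtaining sharp constants for predictions, and allowing charging losses are natural next steps.

---

# Appendix

## A Properties of the Potentials

Integrating the Fourier series of $\vartheta$ gives
$$Q(\tau,s)=\tau+\frac13-s+\frac{s^2}2-\frac2{\pi^2}\sum_{j\ge1}\frac{e^{-j^2\pi^2\tau}\cos(j\pi s)}{j^2}.$$
Hence $Q$ is smooth for $\tau>0$, and
$$Q_\tau=Q_{ss}=\vartheta>0,\qquad Q_s(\tau,0)=-1,\qquad Q_s(\tau,1)=0.\tag{5}$$

**Lemma 3.** *The function $u$ is smooth on $[1,\theta]\times(0,\infty)$, and $w:=u_\tau=-1/u_{pp}>0$. Also $u_p(1,\tau)=1$, $u_p(\theta,\tau)=0$, $u(1,\tau)=\delta Q(\tau,1)>0$, and $u(\theta,\tau)\to0$ as $\tau\downarrow0$.*

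*Proof.* By (5), $\phi(\tau,\cdot)$ decreases from $\theta$ to $1$ with derivative $-\delta\vartheta<0$. The minimizer $s$ in Definition 1 solves $\phi(\tau,s)=p$ and is smooth in $(p,\tau)$. The envelope theorem gives $u_p=s$ and $u_\tau=\delta\vartheta(\tau,s)$, while $u_{pp}=1/\phi_s=-1/u_\tau$. Finally, $u(\theta,\tau)=\delta Q(\tau,0)\to0$. ∎

**Lemma 4.** *Let $U,\Gamma$ belong to Notice or Unknown. Then $U,U_p,U_{pp},U_q$ are continuous on $[1,\theta]\times(0,\infty)$, and:*

1. *$U_q=-\frac12U_{pp}\ge0$, $U_p(\theta,q)=0$ and $U_p(1,q)\le1$.*
2. *As $q\downarrow0$, both $U(1,q)$ and $U_p(1,q)$ tend to $1$. As $q\to\infty$, $U(p,q)-\frac{\sqrt q}{2\Gamma}\to0$ uniformly in $p$.*
3. *For Unknown, $U(1,q)-U_p(1,q)=\frac{\sqrt q}{2\Gamma}$.*
4. *For Notice, $U(1,q)\ge\frac{\sqrt q}{2\Gamma}$. There is $q^*>0$ such that equality holds for $q\ge q^*$, and $U_p(1,q)=1$ for $q\le q^*$.*

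*Proof.* The bracket defining $F$ lies in $[0,1]$ and is $O(\beta^2)$ near $0$. For $q>0$ we may differentiate under the integral. Using $\int_0^\infty(1-e^{-\beta^2q/2})\beta^{-2}d\beta=\sqrt{\pi q/2}$, we obtain
$$F_q=-\tfrac12F_{pp}>0,\qquad F_p(\theta,q)=0,\qquad F(1,q)-\iota F_p(1,q)=\sqrt q/2 .$$
Dominated convergence gives $F-\sqrt q/2\to0$ uniformly as $q\to\infty$. For $\iota=1$, $F_p(1,q)$ increases to $\Gamma_{\mathsf{unknown}}$ as $q\downarrow0$. This proves the claims for Unknown.

Now let $\iota=0$. Then $F_p(1,q)=g(q)$, which decreases strictly from $\infty$ to $0$ and is $O(1+|\ln q|)$. So the right side of (2) is finite, positive, continuous and decreasing in $\Gamma>0$, and the root is unique. Define $q^*$ by $g(q^*)=\Gamma$.

Put $\bar\mu(r,p)=\delta Q\big(\frac r{2\delta^2},\frac{p-1}\delta\big)$. By (5), $\bar\mu_r=\frac12\bar\mu_{pp}=\mu$, $\bar\mu_p(r,1)=-1$ and $\bar\mu_p(r,\theta)=0$. We have $B=0$ for $q\ge q^*$. For $q<q^*$, integration by parts gives $B=\int_q^{q^*}|g'(r)|\,\bar\mu(r-q,p)\,dr$, and so
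$$B_p(1,q)=\Gamma-g(q),\qquad B_p(\theta,q)=0,\qquad \tfrac12B_{pp}=-B_q=\int_q^{q^*}|g'(r)|\,\mu(r-q,p)\,dr .$$
The derivatives are continuous, also across $q^*$, because $\mu(r,p)=O(r^{-1/2})$ near $r=0$.

The Laplace transform of $\mu$ is
$$\int_0^\infty e^{-\beta^2r/2}\mu(r,p)\,dr=\sum_j\frac{e^{-\beta|p-1+2j\delta|}}\beta=\frac{\cosh\beta(\theta-p)}{\beta\sinh\beta\delta}.$$
By Tonelli's theorem, $\int_q^\infty|g'(r)|\mu(r-q,p)\,dr=F_q(p,q)$. Hence $F_q+B_q\ge0$.

Finally, $U_p(1,q)=\min\{1,g(q)/\Gamma\}$, and $B(1,q)\to\Gamma$ as $q\downarrow0$ by monotone convergence and (2). ∎

**Proof of Remark 1.** The Gaussian series gives $\ln Q(\tau,1)\sim-1/(4\tau)$ as $\tau\downarrow0$, so $\tau_\theta\sim1/(4\ln\theta)$.

Splitting the integrals at $\beta=1/\delta$ and $\beta=1$ shows that $\Gamma_{\mathsf{unknown}}$, and $g(r)$ for fixed $r$, both equal $\ln\theta/\sqrt{2\pi}+O(1)$. Since $\mu(r,1)\ge(2\pi r)^{-1/2}$, equation (2) gives $\Gamma_{\mathsf{notice}}\ge(g(r)-\Gamma_{\mathsf{notice}})\sqrt{2r/\pi}$ for every $r$. Let $\theta\to\infty$ and then $r\to\infty$. The matching bound $\Gamma_{\mathsf{notice}}\le\Gamma_{\mathsf{unknown}}$ follows from Theorem 1. ∎

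## B Proofs of Lemma 2 and Proposition 1

We have $0\le J_n(d)\le\frac12\sum_t|d_t|\le\frac{\sqrt n}2\|d\|$, so $G_n\le n/16$. A single fair increment $\pm\frac14$ shows $G_n\ge1/16$.

**Proof of Lemma 2.** Put $H_n=J_n$. For $z\in\mathbb R^{t-1}$ define
$$\Phi_t(z,\xi)=\max_{e\in\mathbb R}\{H_t(z,e)-\xi e-e^2\},\qquad H_{t-1}(z)=\min_{\xi\in\mathbb R}\Phi_t(z,\xi).$$
Suppose that $H_t$ is convex, even and $\frac12$-Lipschitz in each coordinate, as $H_n$ is. Then $\Phi_t$ is finite and jointly convex, hence continuous.

The function $H_t(z,\cdot)$ is a supremum of affine functions $c+\sigma e$ with $|\sigma|\le\frac12$. Therefore $\Phi_t(z,\cdot)$ is a supremum of parabolas $c+(\sigma-\xi)^2/4$. It is strongly convex, and its unique minimizer $\xi_t(z)$ lies in $[-\frac12,\frac12]$. Uniqueness and compactness make $\xi_t$ continuous. The function $H_{t-1}$ inherits the three properties of $H_t$, so the induction continues. Evenness gives $\xi_1=0$.

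Summing the inequalities $H_t(z,e)\le H_{t-1}(z)+\xi_t(z)e+e^2$ yields
$$J_n(d)\le H_0+\|d\|^2+\Xi_1(d).\tag{6}$$
Taking expectations gives $G_n\le H_0$.

Conversely, the maximizers $e$ stay bounded for bounded $\xi$. By Danskin's theorem, $0$ lies in the convex hull of the maximizers at $\xi=\xi_t(z)$. So some mean-zero law is supported on at most two of them. Drawing each $D_t$ from this law makes (6) an equality, which gives $G_n=H_0$. Applying (6) to $d/h$ proves (4). ∎

**Proof of Proposition 1.** The function $J$ is subadditive under concatenation. Conditioning on the first $n$ increments gives $G_{n+n'}\le G_n+G_{n'}$, so the limit exists.

*Lower bound.* Place independent fair increments $\pm\frac14$ at every $m$-th step, and zeros elsewhere. Each contributes $1/16$, so $\kappa_b\ge1/(bm)$. Together with $G_n\le n/16$ this gives $\kappa_1=1$.

*Upper bound.* Let $\sigma$ attain $J_n(D)$, and let $\mathbb E_t$ condition on $D_1,\dots,D_t$. Put $\alpha_t=\mathbb E_t\sigma_t$ and $\alpha_t'=\mathbb E_t\sigma_{t+1}$. Then
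$$\mathbb E[\sigma_tD_t-D_t^2]=\mathbb E[(\alpha_t-\alpha'_{t-1})D_t-D_t^2]\le\tfrac14\mathbb E(\alpha_t-\alpha'_{t-1})^2=\tfrac14\mathbb E[\alpha_t^2-(\alpha'_{t-1})^2].$$
For $t<n$ let $y=(\sigma_t+\sigma_{t+1})/2$. Since $y-2\mathbb E_ty$ and $y$ have the same $L^2$ norm,
$$\mathbb E[\alpha_t^2-(\alpha_t')^2]+\tfrac12\mathbb E[\sigma_{t+1}^2-\sigma_t^2]=\mathbb E[(\sigma_{t+1}-\sigma_t)(y-2\mathbb E_ty)]\le\frac b2 .$$
Summing gives $4G_n\le\frac38+\frac{bn}2$, so $\kappa_b\le2$.

*The case $b=\frac12$.* Let $\sigma$ be the stationary Markov chain that moves from $0$ to $\pm\frac12$ with equal probability, and from $\pm\frac12$ to $0$ with probability $\frac34$, staying put otherwise. Its mean one-step conditional variance is $\frac37\cdot\frac14+\frac47\cdot\frac3{64}=\frac{15}{112}$. Taking $D_t=\frac12(\sigma_t-\mathbb E[\sigma_t\mid\sigma_{t-1}])$ gives $G_n\ge\frac{15}{448}n$, so $\kappa_{1/2}\ge\frac{15}{14}$. ∎

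## C Proof of Theorem 1 for TOC-Known

### C.1 Upper Bound

**Blocks.** This notation is also used in Appendix D.1. Fix $n$, write $G=G_n$ and $J=J_n$, and group the steps into blocks of $n$. Let $d_t=\lambda_{t+1}-\lambda_t$. Block $i$ has first virtual price $y_i$ and increments $d^i\in\mathbb R^n$, the last of which leads to $y_{i+1}$. Every feasible inventory path $s^*$ satisfies
$$\sum_{t\in\text{block }i}(s_t^*-\tfrac12)d_t\le J(d^i).\tag{7}$$
Each block has a scale $h_i>0$. At the $r$-th step $t$ of the block, $\xi(\lambda)$ denotes $\xi_r$ evaluated on the block's first $r-1$ increments divided by $h_i$, with $\lambda_t=\lambda$. It is continuous in $\lambda$ and vanishes for $r=1$.

**The target.** Fix $0<\tau_-<\tau_+<\tau_\theta$. Constants in $O(\cdot)$ do not depend on $T$ or on the prices. Let $K=\lfloor(T-m)/n\rfloor$, and define $a>0$ by $2a^2GK=\tau_+-\tau_-$. In block $i=0,\dots,K-1$ use
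$$\tau_i=\tau_+-2a^2Gi,\qquad h_i=2a\,w(y_i,\tau_i),\qquad f_t(\lambda)=(1-a)\,u_p(\lambda,\tau_i)+a\big(\tfrac12+\xi(\lambda)\big).\tag{8}$$
Then $f_t\in[0,1]$, $f_t(1)\ge1-a$ and $f_t(\theta)\le a$. So (3) holds once $a\le b$.

After step $Kn$ the algorithm liquidates at prices at least $1$. During those steps the optimum earns at most $(m+n)\theta$. For the analysis, set $y_K=\lambda_{Kn+1}=1$ and $\tau_K=\tau_-$.

**Analysis.** Lemma 1, (1) and (7) give
$$\mathsf{ALG}-a\,\mathsf{OPT}\ge(1-a)\lambda_1+\sum_i\Big[(1-a)\sum_{t\in\text{block }i}u_p(\lambda_t,\tau_i)d_t+a\,\Xi_{h_i}(d^i)-aJ(d^i)\Big]-O(a).$$
We claim that bracket $i$ is at least $(1-a)[u(y_{i+1},\tau_{i+1})-u(y_i,\tau_i)]-O(a^3)$. By Taylor's theorem and Lemma 3, the bracket minus $(1-a)[u(y_{i+1},\tau_{i+1})-u(y_i,\tau_i)]$ equals
$$(1-a)\Big[\sum_t\frac{d_t^2}{2w(\zeta_t,\tau_i)}+2a^2G\,w(y_{i+1},\tau')\Big]+a\,\Xi_{h_i}(d^i)-aJ(d^i),\tag{9}$$
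where $\zeta_t$ lies between $\lambda_t$ and $\lambda_{t+1}$, and $\tau'\in[\tau_{i+1},\tau_i]$.

The first term of (9) is at least a positive constant times $\|d^i\|^2$. The other two sum to at least $-a\sqrt n\|d^i\|$. So (9) is nonnegative unless $\|d^i\|=O(a)$.

If $\|d^i\|=O(a)$, every value of $w$ in (9) is $w(y_i,\tau_i)+O(a)$. Then (9) equals
$$\frac a{h_i}\Big[\|d^i\|^2+h_i^2G+h_i\Xi_{h_i}(d^i)-h_iJ(d^i)\Big]+O(a^3),$$
and (4) proves the claim.

Now telescope, using $Ka^3=O(a)$, $u\ge0$ and $u_p\le1$:
$$\mathsf{ALG}-a\,\mathsf{OPT}\ge(1-a)\big(1-u(1,\tau_+)\big)-O(a).$$
This is positive for large $T$, because $\tau_+<\tau_\theta$. Hence $\mathsf{CR}_T\le1/a$, and
$$\limsup_{T\to\infty}\frac{\mathsf{CR}_T^2}{bT}\le\frac{2G_n}{bn(\tau_+-\tau_-)}.$$
The right side tends to $\kappa_b/(8\tau_\theta)$ as $\tau_-\downarrow0$, $\tau_+\uparrow\tau_\theta$ and $n\to\infty$.

### C.2 Lower Bound

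**Rounds.** This construction is also used in Appendix D.2. Fix $n$ and a sequence $D$ whose value $G:=\mathbb E[J_n(D)-\|D\|^2]>0$ is close to $G_n$. After rescaling $D$ optimally,
$$\mathbb EJ_n(D)=2G,\qquad \mathbb E\|D\|^2=G.$$
Let $Z=\sum_tD_t$, so $\mathbb EZ=0$ and $\mathbb EZ^2=G$. Let $R$ bound the absolute partial sums of $D$.

Start from a fictitious price $p_0=1$. A *round* with scale $h$ and margin $\nu\ge Rh$ lasts $m+n$ steps:

1. *Push* the current price $p$ to the nearest point $\tilde p$ of $[1+\nu,\theta-\nu]$, and hold it for $m$ steps.
2. Apply the $n$ increments of a fresh copy of $hD$.

Let $\Pi_+$ and $\Pi_-$ be the expected totals of upward and downward pushes. The number of rounds will be bounded and the final price is at least $1$, so $\Pi_-\le\Pi_+$.

By (1), every profit equals $1+\sum_ts_{t-1}(p_t-p_{t-1})-p_Ts_T$. An online algorithm gains nothing in expectation from martingale increments. The optimum can reach any inventory during the $m$ held steps. Therefore
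$$\mathbb E\,\mathsf{ALG}\le1+\Pi_+,\qquad \mathsf{OPT}\ge\sum_{\text{rounds}}h\big(J_n(D)+\tfrac Z2\big)-(\text{total downward push})-\theta.\tag{10}$$

**The instance.** Fix $\tau_+>\tau_\theta$. By Lemma 3, choose $\tau_-\in(0,\tau_+)$ with $u(1,\tau_+)-u(\theta,\tau_-)\ge1$. Let $K=\lfloor T/(n+m)\rfloor$, and define $a$ and $\tau_i$ from $K$ and $G$ as in Appendix C.1.

Play $K$ rounds and then hold the price. Round $i$ has scale $h=2a\,w(\tilde p,\tau_i)$. The margin is $2aR\max w$, with the maximum taken over $[1,\theta]\times[\tau_-,\tau_+]$.

We track the value of $u$. An upward push of size $y$ raises it by $(1-O(a))y$, and a downward push lowers it by $O(a)y$. For the martingale part of a round, Lemma 3 gives
$$\mathbb E\,u(\tilde p+hZ,\tau_{i+1})-u(\tilde p,\tau_i)=-2a^2Gw-\frac{h^2G}{2w}+O(a^3)=-2ahG+O(a^3).$$
Sum over the rounds and use (10):
$$a\,\mathbb E\,\mathsf{OPT}\ge u(1,\tau_+)-u(\theta,\tau_-)+(1-O(a))\Pi_+-O(a)\ge(1-O(a))(1+\Pi_+).$$
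So every algorithm has $\mathsf{CR}_T\ge(1-O(a))/a$, and the optimal ratio satisfies
$$\liminf_{T\to\infty}\frac{\mathsf{CR}_T^2}{bT}\ge\frac{2G}{b(n+m)\tau_+}.$$
Letting $\tau_+\downarrow\tau_\theta$, $G\to G_n$ and $n\to\infty$ gives $\kappa_b/(8\tau_\theta)$. ∎

## D Proof of Theorem 1 for TOC-Notice and TOC-Unknown

Let $U$, $\Gamma$ and $\iota$ belong to the model under consideration.

### D.1 Upper Bound

**Parameters.** Fix $n$ and use the block notation of Appendix C.1, with $G=G_n$. Choose the following in order.

1. Any $\eta\in(0,b)$.
2. A number $\epsilon\in(0,\eta/3)$ with $(1-\eta)U_p(1,\epsilon)>1-b$ and $1-(1-\eta)U(1,\epsilon)-4\epsilon\theta>\eta/2$. It exists by Lemma 4(2).
3. A number $\bar q>9$ such that $\frac{\epsilon(q-9)}{8n\delta}\ge\frac{\sqrt q}{2\Gamma}$ for all $q\ge\bar q$.
4. A large integer $i_0$.

In this subsection, $o(1)$ tends to $0$ as $i_0\to\infty$, uniformly over instances and steps.

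**The target.** Number the blocks $i_0,i_0+1,\dots$, and set
$$Y_{i_0}=1,\qquad Y_{i+1}=Y_i+J(d^i),\qquad h_i=\frac{Y_i}{2Gi},\qquad q_i=\epsilon+\frac{Y_i^2}{4Gi}.$$
Let $i^*\le\infty$ be the first index with $q_i>\bar q$. In a block $i<i^*$ use
$$f_t(\lambda)=(1-\eta)\big[U_p(\lambda,q_i)+h_iU_q(y_i,q_i)\,\xi(\lambda)\big]+\epsilon\Big(1+\frac{\theta-\lambda}\delta\Big).\tag{11}$$
From block $i^*$ on, replace $q_i$ by $q_{i^*}$ and omit the $\xi$ term. At the first step of a block, $q_i$ depends continuously on the candidate $\lambda$ and $\xi=0$. So $f_t$ is always continuous.

Direct expansion gives
$$q_{i+1}-q_i=h_iJ(d^i)-h_i^2G+\frac{(J(d^i)-2Gh_i)^2}{4G(i+1)}.\tag{12}$$
For $i<i^*$ we have $h_i\le\bar h:=\sqrt{\bar q/(Gi_0)}=o(1)$. Hence $|q_{i+1}-q_i|=o(1)$, and $U$ is evaluated only on the compact set $[1,\theta]\times[\epsilon,\bar q+1]$. The $\xi$ term is $o(1)$, so $f_t\in[0,1]$.

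Condition (3) holds at $t=1$ by the choice of $\epsilon$. At later steps, concavity of $U$ gives $f_t(1)\ge s_{t-1}-o(1)$ and $f_t(\theta)\le s_{t-1}+o(1)$, so it holds again.

**One block.** For $i<i^*$, write $d=d^i$, $h=h_i$ and $\Delta q=q_{i+1}-q_i$. We claim that
$$U(y_{i+1},q_{i+1})-U(y_i,q_i)\le\sum_tU_p(\lambda_t,q_i)d_t+hU_q(y_i,q_i)\,\Xi_h(d)+o(1)(\|d\|^2+h^2).\tag{13}$$
By Taylor's theorem and Lemma 4(1), the left side equals
$$\sum_tU_p(\lambda_t,q_i)d_t-\sum_tU_q(\zeta_t,q_i)d_t^2+U_q(y_{i+1},q')\,\Delta q$$
for some intermediate points $\zeta_t$ and $q'$. There are two cases.

- If $\|d\|\le\sqrt{\bar h}$, all these values of $U_q$ are within $o(1)$ of $U_q(y_i,q_i)\ge0$. By (12) and (4), $|\Delta q|=O(\|d\|^2+h^2)$ and $\Delta q\le\|d\|^2+h\Xi_h(d)+o(1)(\|d\|^2+h^2)$. This gives (13).
- If $\|d\|>\sqrt{\bar h}$, then $h\le\sqrt{\bar h}\,\|d\|$. So $\Delta q$ and $h\Xi_h(d)$ are both $o(1)\|d\|^2$, and (13) follows from $U_q\ge0$.

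**Summing the blocks.** Let $T'=T$ for Unknown and $T'=T-m$ for Notice. Let $I$ be the block containing step $T'$, and put
$$V=\sum_{t<T'}d_t^2,\qquad \hat q=q_{\min\{I,i^*\}},\qquad \lambda=\lambda_{T'}.$$
Hardy's inequality states that $\sum_r\big(\frac{z_1+\dots+z_r}r\big)^2\le4\sum_rz_r^2$. Applied to the numbers $J(d^i)$, it gives $\sum_{i<I}h_i^2=O(1+V)$.

Define the virtual profit $P=\sum_{t\le T'}\lambda_tx_t+(1-\iota)s_{T'}$, which credits liquidation at price $1$. We expand $P$ using (1).

- On complete blocks before $i^*$, apply (13).
- On all other steps, use concavity of $U$. The hedge in the unfinished block contributes $o(1)$.
- The last term of (11) is the derivative of a quadratic with second derivative $-\epsilon/\delta$, and it lies in $[\epsilon,2\epsilon]$. It contributes at least $\epsilon V/(2\delta)-4\epsilon\theta$.

This yields
$$P\ge\lambda_1-(1-\eta)U(\lambda_1,q_{i_0})+(1-\eta)\big[U(\lambda,\hat q)-(\lambda-1+\iota)U_p(\lambda,\hat q)\big]+\frac{\epsilon V}{2\delta}-4\epsilon\theta-o(1)(1+V).$$
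The first two terms together are smallest at $\lambda_1=1$. The bracket is nondecreasing in $\lambda$, so by Lemma 4(3,4) it is at least $\sqrt{\hat q}/(2\Gamma)$. For large $i_0$, therefore,
$$P\ge\frac\eta2+(1-\eta)\frac{\sqrt{\hat q}}{2\Gamma}+\frac{\epsilon V}{4\delta}.$$

By Cauchy–Schwarz and $G\ge1/16$, we have $q_i\le9+2nV$ for all $i\le I$. If $I\ge i^*$, the choice of $\bar q$, applied to $\max\{q_{i^*},q_I\}$, gives $\epsilon V/(4\delta)\ge\sqrt{q_I}/(2\Gamma)$. In every case,
$$P\ge\frac\eta2+(1-\eta)\frac{\sqrt{q_I}}{2\Gamma}.$$

**Comparison with the optimum.** By (1) and (7), the optimal trades up to $T'$ valued at virtual prices, plus their actual profit after $T'$, total at most
$$Y_I+O(1)\le2\sqrt{GIq_I}+O(1).$$
Apply Lemma 1 with $a=(1-\eta)/(4\Gamma\sqrt{GI})$. Then $\mathsf{ALG}-a\,\mathsf{OPT}\ge\eta/2-O(a)$, which is positive for large $T$. Since $I/T\to1/n$,
$$\limsup_{T\to\infty}\frac{\mathsf{CR}_T}{\sqrt{bT}}\le\frac\Gamma{1-\eta}\sqrt{\frac{16G_n}{bn}} .$$
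Let $\eta\downarrow0$ and $n\to\infty$.

### D.2 Lower Bound

Suppose an algorithm has $\mathsf{CR}_T\le\gamma\sqrt{bT}$ for all large $T$. Take $D,G,Z,R$ as in Appendix C.2. Fix a small $\epsilon>0$. By Lemma 4(2), choose $\bar q>2\epsilon$ with $U(p,q)\le\frac{\sqrt q}{2\Gamma}+\epsilon$ for all $q\ge\bar q$. Asymptotic notation now refers to $h\downarrow0$.

**The instance.** Put $q_i=iGh^2$ and $i_0=\lceil\epsilon/(Gh^2)\rceil$. Begin with $i_0(n+m)$ steps at price $1$. Then play rounds $i_0,i_0+1,\dots$ with scale $h$ and margin $Rh$. Just before round $i$, stop if $q_i\ge\bar q$. Otherwise, if an upward push from $p$ to $\tilde p$ is due:

- In Notice, stop if $q_i\ge q^*$.
- In Unknown, stop with probability $1-p/\tilde p$.

Upon stopping, Unknown ends at once. Notice announces the end and holds the price for $m$ more steps. If $I$ is the stopping index, then $T=I(n+m)+O(1)=\Omega(h^{-2})$. So the assumed guarantee applies for small $h$.

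**The algorithm's profit.** For Notice set $\Pi=\Pi_+$. Then $\mathbb E\,\mathsf{ALG}\le1+\Pi$ by (10).

For Unknown set $\Pi=0$. Regard a random stop as a fall of the price to $0$. The price is then a supermartingale, so again $\mathbb E\,\mathsf{ALG}\le1+\Pi$. The conditional stopping probabilities $(\tilde p-p)/\tilde p$ have expected sum at most $1$. Hence the upward pushes that fall due have expected total at most $\theta$.

In both models, $\Pi_-=O(1+\Pi)$.

**Tracking $U$.** By Lemma 4(1), the martingale part of a round changes the expectation of $U$ by $Gh^2(U_q+\frac12U_{pp})+o(h^2)=o(h^2)$. There are $O(h^{-2})$ rounds. A downward push of size $y$ changes $U$ by $O(h)y$.

In Notice, upward pushes occur only when $q<q^*$, and one of size $y$ adds $(1-O(h))y$ by Lemma 4(4).

In Unknown, assign the value $\sqrt q/(2\Gamma)$ to a random stop. By Lemma 4(3), a due push of size $y$ has expected effect
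$$U(\tilde p,q)-U(p,q)-\frac y{\tilde p}\Big(U(\tilde p,q)-\frac{\sqrt q}{2\Gamma}\Big)=O(h)y .$$

In both models the terminal value is at most $\sqrt{q_I}/(2\Gamma)+\epsilon+O(h)$. Therefore
$$\frac{\mathbb E\sqrt{q_I}}{2\Gamma}\ge U(1,\epsilon)-\epsilon+\Pi-o(1)(1+\Pi).\tag{14}$$

**The optimum's profit.** The sum in (10) equals $2Gh(I-i_0)$ plus a stopped martingale of variance $O(1)$. So $\mathsf{OPT}\ge2Gh(I-i_0)-\mathcal E$, where $\mathcal E\ge0$ and $\mathbb E\mathcal E=O(1+\Pi)$. Using $(I-i_0)/\sqrt I\ge\sqrt I-\sqrt{i_0}$ and (14),
$$\gamma\sqrt b\,(1+\Pi)\ge\mathbb E\frac{\mathsf{OPT}}{\sqrt T}\ge4\Gamma\sqrt{\frac G{n+m}}\Big(U(1,\epsilon)-\epsilon-\frac{\sqrt\epsilon}{2\Gamma}+\Pi\Big)-o(1)(1+\Pi).$$
Divide by $1+\Pi$. Let $h\downarrow0$, then $\epsilon\downarrow0$, then $G\to G_n$, and finally $n\to\infty$. This gives $\gamma\ge\sqrt{\kappa_b}\,\Gamma$ and completes the proof of Theorem 1. ∎

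## E Proofs of Theorem 2 and Corollary 1

Write $L=\ln\theta$ and $M=\lfloor\log_2\theta\rfloor\ge1$. Note that $L\le1.4M$ and $1\le bm\le2$.

### E.1 Upper Bound

We average four kinds of feasible policies. Each name also denotes the policy's profit.

- $\mathsf{Dump}$ sells as fast as possible.
- $\mathsf{Uniform}(S)$, for $S\ge m$, sells $1/S$ at each of the first $S$ steps.
- $\mathsf{Ladder}$ averages the threshold policies $\mathsf{Thr}_y$ over $y\in[1,\theta]$ with density $1/(yL)$. The policy $\mathsf{Thr}_y$ sells as much as it can when $p_t>y$, and otherwise buys as much as it can.
- $\mathsf{OneWay}$ averages $\mathsf{Dump}$, with weight $1/(1+L)$, and the sell-only threshold policies, with density $1/(y(1+L))$.

Let $n_y=\min\{1,b\,\#\{t:p_t>y\}\}$. The sell-only optimum is $\mathsf{OPT}_1=\int_0^\theta n_y\,dy$, and the sell-only policy with threshold $y$ earns at least $yn_y$. This gives the standard bound $\mathsf{OPT}_1\le(1+L)\,\mathsf{OneWay}$; compare [SZL+20].

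**Lemma 5.** *We have $\mathsf{Ladder}\ge0$. For all $a\ge0$ and $\rho>0$,*
$$a\,\mathsf{OPT}\le a\,\mathsf{Dump}+\rho L\,\mathsf{Ladder}+\min\Big\{a,\frac{a^2}{2\rho}\Big\}\,b\sum_tp_t .$$

*Proof.* Let $X_t^y,S_t^y$ be the trades and inventories of $\mathsf{Thr}_y$, and let $x_t,s_t$ be those of the optimum. Put $e_t=s_t-S_t^y$.

If $p_t\le y$, then $e_t^+\le e_{t-1}^+$, since $\mathsf{Thr}_y$ either buys $b$ or becomes full. If $p_t>y$, then similarly $e_t^-\le e_{t-1}^-$, so $x_t-X_t^y=e_{t-1}-e_t\le e_{t-1}^+-e_t^+$. Summing gives $\sum_{p_t>y}x_t\le\sum_{p_t>y}X_t^y$. Integrating over $y\in(0,\theta)$,
$$\mathsf{OPT}\le\min\{1,bT\}+\sum_t\int_1^{p_t}X_t^y\,dy .$$
The first term is at most $\mathsf{Dump}$. Also
$$\mathsf{Thr}_y=\sum_t(p_t-y)X_t^y+y(1-S_T^y)\ge\sum_{p_t>y}(p_t-y)X_t^y\ge0 .$$
Hence $a\,\mathsf{OPT}-a\,\mathsf{Dump}-\rho L\,\mathsf{Ladder}$ is at most
$$\sum_t b\int_0^{p_t}\Big(a-\rho\,\frac{p_t-y}{p_t}\Big)^+dy\le\min\Big\{a,\frac{a^2}{2\rho}\Big\}\,b\sum_tp_t.\qquad∎$$

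Assume $\Lambda=\Lambda(c)<\infty$. Set $\rho=2\Lambda/M$ and $\nu_j=\min\{A_j,A_j^2/(2\rho)\}$. Call $j$ *heavy* if $\omega_j\ge\rho$.

Let $\ell_j=\min\{2^j,\lfloor\omega_j^2/\rho^2\rfloor\}$. If $\sum_j\ell_j\ge M$, choose integers $0\le\ell'_j\le\ell_j$ with sum $M$. Then $\sum_j\omega_j\sqrt{\ell_j'}\ge\rho M=2\Lambda$, contradicting the definition of $\Lambda$. So $(\ell_j)$ is admissible. For heavy $j$,
$$\omega_j\sqrt{\ell_j}\ge\min\Big\{2^jA_j,\frac{\omega_j^2}{\sqrt2\rho}\Big\}\ge2^j\nu_j .$$
Thus $\sum_{j\text{ heavy}}2^j\nu_j\le\Lambda$.

Give weight $\Lambda$ to $\mathsf{Dump}$, weight $\rho L$ to $\mathsf{Ladder}$, and weight $2\rho(1+L)$ to $\mathsf{OneWay}$. For each heavy $j$, give weight $2^{j+2}\nu_j$ to $\mathsf{Uniform}(2^{j+1}m)$. The total weight is at most $(1+3+10+4)\Lambda=18\Lambda$. All profits are nonnegative, so it suffices to show that their weighted sum is at least $\mathsf{OPT}/c_T$.

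If $T<m$, then $\mathsf{Dump}$ is optimal and we are done. Otherwise let $2^jm\le T<2^{j+1}m$, and apply Lemma 5 with $a=A_j\ge1/c_T$. Only the term $\nu_jb\sum_tp_t$ remains to be covered.

- If $j$ is heavy, the weighted profit of its uniform policy covers it, since $bm\le2$.
- Otherwise, $b\sum_tp_t=bT\cdot\mathsf{Uniform}(T)\le2^{j+2}\mathsf{OPT}_1$. The term is then at most $(2\omega_j^2/\rho)\mathsf{OPT}_1\le2\rho(1+L)\,\mathsf{OneWay}$.

### E.2 Lower Bound

Suppose an algorithm, possibly with notice, has $\mathsf{CR}_T\le Cc_T$ for all $T$. Since $\mathsf{CR}_T\ge1$, we have $\sup_T1/c_T\le C$. Fix an admissible $(\ell_j)$, with $\ell_j=0$ whenever $\omega_j=0$. The indices $j=0,1$ contribute at most $3C$ to $\sum_j\omega_j\sqrt{\ell_j}$.

For $j\ge2$ with $\ell_j>0$, put
$$\ell_j'=\min\{\ell_j,2^{j-2}\},\qquad r_j=\Big\lfloor\sqrt{2^{j-2}/\ell_j'}\Big\rfloor\ge1 .$$
Then $\ell_j'r_j\ge\frac18\sqrt{2^j\ell_j}$. Choose a horizon $T^{(j)}\ge2^jm$ with $1/c_{T^{(j)}}\ge A_j/2$.

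**The instance.** Every price is repeated $m$ times, and the first price is $3/2$. In increasing order of $j$, run $\ell_j'$ stages of *type* $j$. Number all stages $i=0,1,\dots$; there are at most $M$ of them.

In stage $i$, of type $j$, the excess $p-1$ starts at $2^{i-1}$. It takes $r_j^2$ steps of a fair walk with step size $2^{i-1}/r_j$, absorbed at $0$ and $2^i$. It then makes one mean-preserving jump to $\{0,2^i\}$. Prices stay in range because $2^{M-1}\le\theta-1$. If the stage ends at $0$, or is the last stage, hold the price until step $T^{(j)}$ and end there.

The stages of type at most $j$, together with the first price, use at most $1+\sum_{j'=2}^j2^{j'-1}=2^j-1$ prices. So any notice arrives after the price has stopped moving. The price is a martingale, and (1) gives $\mathbb E\,\mathsf{ALG}\le3/2$. Because each price is repeated $m$ times, $\mathsf{OPT}$ is at least the total downward variation.

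**One stage.** Let $W$ be the number of moves the walk makes. Optional stopping gives $\mathbb EW\ge r_j^2\Pr(\text{absorbed})$. Trivially, $\mathbb EW\ge r_j^2\Pr(\text{not absorbed})$. So $\mathbb EW\ge r_j^2/2$, and a stage $i$ that is reached has expected variation at least $2^{i-2}r_j$.

By symmetry, half of this expectation comes from the event that the stage ends at $0$. On that event at least half of the variation is downward. Stage $i$ is reached with probability $2^{-i}$, so
$$\mathbb E[\mathsf{OPT};\ \text{stage }i\text{ ends at }0]\ge r_j/16 .$$
These events are disjoint. Therefore
$$\frac32C\ge\mathbb E\frac{\mathsf{OPT}}{c_T}\ge\sum_{j\ge2}\frac{A_j}2\cdot\frac{\ell_j'r_j}{16}\ge\frac1{256}\sum_{j\ge2}\omega_j\sqrt{\ell_j}.$$
Hence $\Lambda(c)\le(1+3+384)C$, which proves Theorem 2. ∎

### E.3 Proof of Corollary 1

**(a)** Take $c_T=1$ at the given horizon and $\infty$ elsewhere. If $T<m$, then $\Lambda=1$. Otherwise let $j_1$ be the largest $j$ with $2^jm\le T$, so $2^{j_1}=\Theta(N)$. We have $\omega_j=2^{j/2}$ for $j\le j_1$ and $\omega_j=0$ afterwards. Term $j$ is at most $\sqrt{2^j\min\{2^j,M\}}$. These bounds grow geometrically, and the last one is attainable, which gives the claim.

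**(b)** Take $c_T=\sqrt N$ on the window and $\infty$ elsewhere, and let $W=1+\ln(T_2/T_1)$. Then $\omega_j\le1$ and $\sum_j\omega_j^2=O(W)$. By Cauchy–Schwarz, $\Lambda=O(\min\{M,\sqrt{MW}\})$.

Conversely, there are $\Theta(W)$ indices with $T_1/2<2^jm\le T_2$. Each has $\omega_j\ge\frac12$ and $2^j>M/2$. Let $W'$ be the smaller of their number and $M$. Giving $\ell_j=\lceil M/(2W')\rceil$ to $W'$ of them shows $\Lambda=\Omega(\sqrt{MW'})$.

**(c)** Take $c_T=\chi(e)\sqrt{NL}$. Let $e_i$ be the least error among the horizons in $[2^im,2^{i+1}m)$. Each value occurs for $O(1)$ indices $i$, and
$$\omega_j^2\le\frac1L\sum_{i\ge j}2^{j-i}\chi(e_i)^{-2}.$$
So $\sum_j\omega_j^2=O\big(L^{-1}\sum_e\chi(e)^{-2}\big)$. If the series converges, Cauchy–Schwarz gives $\Lambda=O(1)$. The profile $c_T=\sqrt N$ on all horizons has $\Lambda\le1+M$. Averaging the two algorithms from Appendix E.1, whose profits are nonnegative, gives both guarantees.

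Conversely, fix $E$ and put $S=\sum_{e\le E}\chi(e)^{-2}$. Take $T_{\mathsf{pred}}=2^{j_1}m$ with $2^{j_1}\ge M$. Then $\omega_{j_1+e}\ge1/(\chi(e)\sqrt{2L})$. The choice $\ell_{j_1+e}=\lfloor M\chi(e)^{-2}/S\rfloor$ for $e\le E$ is admissible and gives
$$\liminf_{\theta\to\infty}\Lambda\ge\sqrt{S/2}.$$
If the series diverges, $S$ can be made arbitrarily large, so no uniform constant exists. ∎
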